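# A Short Proof of the Bi-Polar Theorem for the D-Induced Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the extended bi-polar theorem of Brinkhuis and Zhang. The theorem states that, in finite dimensions, a convex cone and its second D-induced dual have the same closure, provided that the underlying bilinear mapping is dual surjective with respect to the convex cone D. Our proof uses one vector of least norm and one inequality. It involves neither the closure nor the ordinary dual of D, and it quotes no separation or bi-polar theorem. In particular, it avoids a closure formula used in the 2003 report of Brinkhuis and Zhang, which we show can fail when D is not closed. Under the corresponding surjectivity condition, the same inequality yields the bi-polar theorem for D-induced polars when both sets involved are nonempty, convex and symmetric.

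**Keywords:** Convex cones, D-induced duality, bi-polar theorem, least norm.

**AMS subject classification:** 46A20, 52A20, 90C25.

## 1 Introduction

The bi-polar theorem recovers a convex cone, up to closure, from the linear inequalities that it satisfies. In robust and multi-objective optimization the natural inequalities are vector-valued: they require a bilinear expression to lie in a convex cone $\mathsf D$. Brinkhuis and Zhang [1, 2] built the *$\mathsf D$-induced duality* on such inequalities. Their main result, Theorem 2.3 of [1], extends the bi-polar theorem to this setting under a condition called dual surjectivity. The cone $\mathsf D$ need not be closed, so that the lexicographic ordering, for instance, is covered.

The proof in [1] separates a point from the given cone $U$, and turns the separating vector into a rank-one mapping by dual surjectivity. To relate this mapping to the induced dual $U^*_{\mathsf D}$, it then takes three further steps:

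1. It describes $U^*_{\mathrm{cl}\,\mathsf D}$ by scalar inequalities, using the ordinary bi-polar theorem for $\mathsf D$, and verifies these inequalities for the mapping.
2. It invokes the formula $\mathrm{cl}\,U^*_{\mathsf D}=U^*_{\mathrm{cl}\,\mathsf D}$, which is the subject of a separate proposition.
3. It passes to a limit in $\mathrm{cl}\,\mathsf D$.

We show that all three steps can be removed. On $U$, the values of the rank-one mapping are nonnegative multiples of a single element of $\mathsf D$, so the mapping belongs to $U^*_{\mathsf D}$ itself. This also repairs the argument, because the formula in the second step can fail for non-closed $\mathsf D$, even under the hypotheses of the theorem.

The two ingredients that remain are not new. The rank-one mapping is the idea of [1]. The least-norm argument is the classical route to separation; see Hiriart-Urruty and Lemaréchal [3] and, for cones, Moreau [4]. We write it out in full. Our contribution is the direct passage from one ingredient to the other, together with the counterexample. Numbered references and comments on the earlier proof concern the report [1]. We have not had access to the text of the journal version [2], and we know of no proof by other authors.

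Section 2 proves the theorem and presents the counterexample. Section 3 applies the same argument to polar sets. Section 4 records which assumptions the proof really uses.

**Notations:** The letters $\mathcal X,\mathcal Y,\mathcal W$ stand for $\Re^n,\Re^m,\Re^k$. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{cl}\,S$ for the closure of $S$. As in [1], a cone contains the origin and is closed under multiplication by nonnegative scalars.

## 2 The bi-polar theorem for D-induced dual cones

Fix a bilinear mapping $\langle\cdot,\cdot\rangle:\mathcal X\times\mathcal Y\to\mathcal W$ and a convex cone $\mathsf D\subseteq\mathcal W$. Cones $U\subseteq\mathcal X$ and $V\subseteq\mathcal Y$ have the $\mathsf D$-induced duals

$$
\begin{aligned}
U^*_{\mathsf D}&=\{y\in\mathcal Y\mid \langle u,y\rangle\in\mathsf D\text{ for all }u\in U\},\\
V^*_{\mathsf D}&=\{x\in\mathcal X\mid \langle x,v\rangle\in\mathsf D\text{ for all }v\in V\},
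\end{aligned}
$$

and we put $U^{**}_{\mathsf{DD}}=(U^*_{\mathsf D})^*_{\mathsf D}$. The hypothesis of the theorem is Definition 2.2 of [1], which we recall in its coordinate-free form.

**Definition 2.1** *The bilinear mapping is* dual surjective *with respect to $\mathsf D$ if to each $a\in\mathcal X$ there correspond $y\in\mathcal Y$ and $b\in\mathsf D$, with $-b\notin\mathrm{cl}\,\mathsf D$, such that*

$$
\langle z,y\rangle=(a^Tz)\,b\quad\text{for all }z\in\mathcal X. \tag{1}
$$

*It is* primal surjective *if the same holds with the roles of $\mathcal X$ and $\mathcal Y$ exchanged.*

Either condition implies that $\mathsf D$ is not a linear subspace, so the non-flatness assumption of [1] need not be stated separately.

**Theorem 2.2** ([1], Theorem 2.3) *Suppose that $\langle\cdot,\cdot\rangle$ is dual surjective with respect to $\mathsf D$. Then every convex cone $U\subseteq\mathcal X$ satisfies*

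$$
U\subseteq U^{**}_{\mathsf{DD}}\subseteq\mathrm{cl}\,U,
$$

*and hence $\mathrm{cl}\,U^{**}_{\mathsf{DD}}=\mathrm{cl}\,U$.*

**Proof.** The first inclusion holds by definition. For the second, let $x\in U^{**}_{\mathsf{DD}}$, and let $a$ be a vector of least norm in the nonempty closed convex set $(\mathrm{cl}\,U)-x$. We must show that $a=0$.

For $u\in U$, this set contains the segment from $a$ to $u-x$. So the derivative of $\|a+t(u-x-a)\|^2$ at $t=0$ is nonnegative, that is,

$$
a^Tu\ \ge\ a^Tx+\|a\|^2\quad\text{for all }u\in U. \tag{2}
$$

A linear function that is bounded below on a cone is nonnegative on it. Thus $a^Tu\ge0$ for all $u\in U$.

Take $y$ and $b$ as in (1). Then $\langle u,y\rangle=(a^Tu)b\in\mathsf D$ for all $u\in U$, so $y\in U^*_{\mathsf D}$. Therefore $(a^Tx)b=\langle x,y\rangle\in\mathsf D$. Since $-b\notin\mathsf D$, this forces $a^Tx\ge0$. Now (2) with $u=0$ gives $a=0$. **Q.E.D.**

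Exchanging $\mathcal X$ and $\mathcal Y$ gives the companion statement.

**Theorem 2.3** ([1], Theorem 2.4) *Suppose that $\langle\cdot,\cdot\rangle$ is primal surjective with respect to $\mathsf D$. Then $\mathrm{cl}\,V^{**}_{\mathsf{DD}}=\mathrm{cl}\,V$ for every convex cone $V\subseteq\mathcal Y$.*

It matters that the proof places $y$ in $U^*_{\mathsf D}$, and not merely in $U^*_{\mathrm{cl}\,\mathsf D}$. Proposition 2.1 of [1] asserts that the first of these cones is dense in the second. This is trivially true for closed $\mathsf D$, but it is false in general.

**Example.** Let $\mathcal X=\Re$, $\mathcal Y=\mathcal W=\Re^2$ and $\langle x,y\rangle=xy$. Take the lexicographic cone, which also appears in Section 5.2 of [1]:

$$
\mathsf D=\{w\mid w_1>0\}\cup\{w\mid w_1=0,\ w_2\ge0\},
\qquad
\mathrm{cl}\,\mathsf D=\{w\mid w_1\ge0\}.
$$

The choice $b=[1,0]^T$ and $y=ab$ shows that the mapping is dual surjective. For $U=\Re$, however,

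$$
U^*_{\mathsf D}=\mathsf D\cap(-\mathsf D)=\{0\},
\qquad
U^*_{\mathrm{cl}\,\mathsf D}=\mathrm{cl}\,\mathsf D\cap(-\mathrm{cl}\,\mathsf D)=\{0\}\times\Re .
$$

Hence $\mathrm{cl}\,U^*_{\mathsf D}\ne U^*_{\mathrm{cl}\,\mathsf D}$.

The argument for that proposition breaks down where it places the midpoints $(y_n+y)/2$ in $U^*_{\mathsf D}$ by convexity, since the endpoint $y$ is only known to lie in $U^*_{\mathrm{cl}\,\mathsf D}$. Theorem 2.2 shows that the statement of the bi-polar theorem is unaffected.

## 3 The bi-polar theorem for D-induced polar sets

Now let $\mathsf D\subseteq\mathcal W$ be a convex set. The $\mathsf D$-induced polar of $S\subseteq\mathcal X$ is

$$
S^o_{\mathsf D}=\{y\in\mathcal Y\mid\langle u,y\rangle\in\mathsf D\text{ for all }u\in S\},
$$

and polars of subsets of $\mathcal Y$ are defined in the same way. For closed $\mathsf D$, the next result is Corollary 3.7 of [1], where it is obtained by homogenization. Its surjectivity hypothesis is Definition 3.5 of [1]. Inequality (2) gives a direct proof.

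**Theorem 3.1** *Let $\mathsf D\subseteq\mathcal W$ and $S\subseteq\mathcal X$ be nonempty convex sets with $\mathsf D=-\mathsf D$ and $S=-S$. Suppose that for each $a\in\mathcal X$ there are $y\in\mathcal Y$ and $b\in\mathsf D$ satisfying (1), with $-\lambda b\notin\mathsf D$ for all $\lambda>1$. Then*

$$
S\subseteq(S^o_{\mathsf D})^o_{\mathsf D}\subseteq\mathrm{cl}\,S .
$$

*If $\mathsf D$ is closed, then the second inclusion is an equality.*

**Proof.** The first inclusion holds by definition. Let $x\in(S^o_{\mathsf D})^o_{\mathsf D}$, let $a$ have least norm in $(\mathrm{cl}\,S)-x$, and suppose that $a\ne0$. Put

$$
r=-a^Tx-\tfrac12\|a\|^2 .
$$

The derivation of (2) used only convexity, so (2) holds on $S$. Applied to $u$ and $-u$, it gives $|a^Tu|<r$ for all $u\in S$. In particular, $r>0$.

Take $y$ and $b$ corresponding to the vector $a/r$. For $u\in S$, the point $\langle u,y\rangle=(a^Tu/r)b$ lies between $-b$ and $b$, and hence in $\mathsf D$. Thus $y\in S^o_{\mathsf D}$, and so $\langle x,y\rangle\in\mathsf D$. But $\langle x,y\rangle=-\lambda b$ with $\lambda=-a^Tx/r>1$, a contradiction. Therefore $a=0$, that is, $x\in\mathrm{cl}\,S$.

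Finally, $(S^o_{\mathsf D})^o_{\mathsf D}$ is an intersection of preimages of $\mathsf D$ under linear mappings. If $\mathsf D$ is closed, then this intersection is closed and so contains $\mathrm{cl}\,S$. **Q.E.D.**

## 4 Concluding remarks

For $\mathsf D=[0,\infty)$ and the usual inner product, Theorem 2.2 is the ordinary bi-polar theorem, and our argument becomes its familiar proof by projection. The extension to a general $\mathsf D$ thus costs only the choice of $y$ and $b$ in (1).

The proof of Theorem 2.2 uses a single property of $\mathsf D$: a multiple $tb$ lies in $\mathsf D$ exactly when $t\ge0$. The theorem therefore remains true for a non-convex cone $\mathsf D$, and with the requirement $-b\notin\mathrm{cl}\,\mathsf D$ weakened to $-b\notin\mathsf D$. In this form it needs no topology on $\mathcal Y$ or $\mathcal W$, which may be arbitrary real vector spaces.
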